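# Optimal Interpolating Predictors in Weak Factor Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines how weak the factors of a high-dimensional factor regression model can be before every interpolating linear predictor fails. Bunea, Strimas-Mackey and Wegkamp showed that the minimum-norm interpolator predicts well when the signal-to-noise ratio $\xi$ is much larger than $p/n$. For i.i.d. loadings and a fixed number of factors, we prove that a consistent interpolator exists if and only if
$$\xi\gg (p/n)^{1-1/m}.$$
Here $m=2$ if the feature noise is not Gaussian. If the noise is Gaussian, $m$ is the order of the first cumulant at which the law of the loadings differs from the Gaussian law. The condition $\xi\gg p/n$ is therefore necessary only when both laws are Gaussian. In every other case there is a polynomially wide range of $\xi$ in which the minimum-norm interpolator has the null risk, while an explicit interpolator is consistent. We also find the optimal excess risk in this range, with its exact constant, up to the parametric error. The lower bound extends to the LASSO, ridge regression and principal component regression, however they are tuned.

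## 1 Introduction

A linear predictor that fits its training data exactly can predict well when the number of features $p$ far exceeds the sample size $n$ [2, 8, 11]. Bunea, Strimas-Mackey and Wegkamp [4] established this in the factor regression model
$$X=AZ+E,\qquad y=Z^\top\beta+\varepsilon, \tag{1}$$
where $Z\in\mathbb R^K$ is latent and $A\in\mathbb R^{p\times K}$ is an unknown loading matrix. They study the generalized least squares (GLS) estimator $\hat\alpha=\mathbf X^+\mathbf y$, which is the interpolator of minimum norm.

Let $R(\alpha)=\mathbb E_{X,y}(X^\top\alpha-y)^2$. When $Z$ and $E$ have identity covariance, the signal-to-noise ratio is $\lambda_K(A^\top A)$, which we call $\xi$ for the moment. Theorem 13 of [4] then states that, with high probability,
$$R(\hat\alpha)-\sigma_\varepsilon^2\lesssim \|\beta\|^2\frac{p}{n\xi}+\sigma_\varepsilon^2\Big(\frac np+\frac Kn\Big)\log n. \tag{2}$$
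Their Theorem 1 shows that the GLS does no better than predicting zero when the effective rank of $\mathrm{Cov}(X)$ is much larger than $n$. For factors of comparable strength, this is the regime $\xi\ll p/n$.

This raises the question of whether the barrier at $p/n$ is due to the minimum-norm choice or to interpolation itself. Rescaled estimators that do not fit the data are known to succeed once $\xi\gg\sqrt{p/n}$ [5, 6, 14, 19]. Ranade and Sahai [14] recently showed, in a stylized single-spike design with uniformly random or worst-case spike direction, that between the two scales every good linear predictor must have diverging training error. Their result suggests that interpolation is to blame.

We answer the question for loading matrices with i.i.d. entries, a case singled out in Remark 1 of [4]. The answer depends on an integer $m\ge2$, possibly infinite, that measures how close the model is to being Gaussian. For $\sqrt{p/n}\ll\xi\ll p/n$, the smallest excess risk of an interpolator is, to first order and up to the parametric error,
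$$\frac{\|\beta\|^2}{1+\Lambda},\qquad \Lambda=c_*\,\xi^m\Big(\frac np\Big)^{m-1}, \tag{3}$$
with an explicit constant $c_*$. Table 1 gives the main cases.

| Feature noise | Loadings | $m$ | A consistent interpolator exists iff | $\Lambda$ |
|---|---|---|---|---|
| Gaussian | Gaussian | $\infty$ | $\xi\gg p/n$ | $0$ |
| Gaussian | random signs | $4$ | $\xi\gg(p/n)^{3/4}$ | $\frac23\,\xi^4(n/p)^3$ |
| Gaussian | skewness $\kappa_3\ne0$ | $3$ | $\xi\gg(p/n)^{2/3}$ | $\frac12\kappa_3^2\,\xi^3(n/p)^2$ |
| non-Gaussian, Fisher information $J$ | any law | $2$ | $\xi\gg(p/n)^{1/2}$ | $(J-1)\,\xi^2n/p$ |

*Table 1: Thresholds for interpolation. In every row, the GLS is consistent if and only if $\xi\gg p/n$. Every integer $m\ge2$ occurs for some model.*

If $Z$ and $\varepsilon$ are Gaussian, then in the first three rows the data are Gaussian given $A$, and $\mathrm{Cov}(X)$ has asymptotically the same spectrum. The thresholds nevertheless differ. No condition on the spectrum, such as an effective-rank condition, can therefore decide whether benign interpolation is possible.

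Section 2 sets out the model and defines $m$. Section 3 gives the lower bounds. Section 4 constructs an interpolator that attains them and compares the results with earlier work. All proofs are in the Appendix.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $M^+$ for the pseudo-inverse, and $\lambda_k(M)$ for the $k$th largest eigenvalue. The relation $a\gg b$ means $a/b\to\infty$. Scalar functions act on vectors entrywise. $\mathrm{He}_r$ is the monic Hermite polynomial of degree $r$ for the standard normal law. Constants may depend on $K$, $\beta$, $\sigma_\varepsilon$, the fixed laws below and the degree $d$ in Section 4, but not on $n$, $p$ or $\xi$.

## 2 Factor regression with random loadings

### 2.1 Model and assumptions

The loading matrix is drawn once. Given $A$, we observe $n$ independent copies of $(X,y)$ from (1). In matrix form,
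$$\mathbf X=\mathbf ZA^\top+\mathbf E,\qquad \mathbf y=\mathbf Z\beta+\boldsymbol\varepsilon.$$
The following assumptions hold throughout.

**Assumption 1.** $A$, $Z$, $E$ and $\varepsilon$ are independent. The vector $Z$ is sub-Gaussian with mean zero and covariance $I_K$, and $\varepsilon$ has mean zero and variance $\sigma_\varepsilon^2\ge0$. The entries of $A/\tau$ are i.i.d. with law $\pi$, and those of $E$ are i.i.d. with law $\nu$. Both $\pi$ and $\nu$ are sub-Gaussian with mean zero and variance one.

**Assumption 2.** $K$, $\beta\ne0$ and the laws in Assumption 1 are fixed, while $n\to\infty$, $p/n\to\infty$ and $\tau^2\log p\to0$.

**Assumption 3.** $\nu$ has a density $e^{-V}$ on $\mathbb R$, with $V''$ and $V'''$ bounded.

The condition on $\tau$ makes the largest loading tend to zero. When $\xi\ll p/n$, it holds as soon as $\log p=O(n)$. Assumption 3 covers the Gaussian law and its convolution with any compactly supported law, after standardization.

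From now on we set
$$\xi=p\tau^2,\qquad s=n\tau^2=\frac{n\xi}{p}.$$
Since $A^\top A=\xi(I_K+o_P(1))$, this $\xi$ is asymptotically the signal-to-noise ratio of [4]. The condition $\xi\gg p/n$ reads $s\to\infty$. The excess risk, conditional on $A$, is
$$\mathcal E(\alpha):=R(\alpha)-\sigma_\varepsilon^2=\|A^\top\alpha-\beta\|^2+\|\alpha\|^2. \tag{4}$$
The null predictor has $\mathcal E(0)=\|\beta\|^2$. An estimator is *consistent* if its excess risk tends to zero in probability.

### 2.2 The order of non-Gaussianity

Let $\psi=V'$ and $J=\mathbb E\psi^2(e)$, where $e\sim\nu$. Integration by parts gives
$$\mathbb E\psi(e)=0,\qquad \mathbb E[e\psi(e)]=1,\qquad \mathbb E\psi'(e)=J.$$
Hence $\mathbb E(\psi(e)-e)^2=J-1$, which vanishes only for Gaussian $\nu$. Let $\kappa_r$ be the $r$th cumulant of $\pi$. We define $m$ and $c_*$ as follows.

- If $\nu$ is not Gaussian, then $m=2$ and $c_*=J-1$.
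- If $\nu$ is Gaussian and $\pi$ is not, then $m=\min\{r\ge3:\kappa_r\neq0\}$ and $c_*=\kappa_m^2/(m-1)!$.
- If both are Gaussian, then $m=\infty$.

In the second case $m$ is finite, since a sub-Gaussian law is determined by its moments. We put $\Lambda=c_*\xi s^{m-1}$ for finite $m$, in agreement with (3), and $\Lambda=0$ for $m=\infty$.

### 2.3 The minimum-norm benchmark

To first order, the GLS is insensitive to $m$. Formulas of the following kind are known [8, 16], and we include a proof for completeness.

**Proposition 1.** $\mathcal E(\hat\alpha)=\|\beta\|^2/(1+s)^2+o_P(1)$.

Thus the GLS is consistent exactly when $s\to\infty$, and it has the null risk when $s\to0$.

## 3 Lower bounds for interpolating predictors

A *rule* is a vector $\alpha\in\mathbb R^p$ that is a measurable function of $(\mathbf X,\mathbf Z,\boldsymbol\varepsilon)$ and of independent auxiliary randomness. It may depend on $\beta$, $\tau$, $\pi$ and $\nu$. A rule may thus use the latent training factors, and only the realization of $A$ is hidden from it. It *interpolates* if $\mathbf X\alpha=\mathbf y$ with probability tending to one.

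**Theorem 2.** *Suppose that $s\to0$. Every sequence of rules satisfies*
$$\sqrt{(1+\Lambda)\,\mathcal E(\alpha)}+s\,\frac{\|\mathbf X\alpha\|}{\sqrt n}\ \ge\ (1-o_P(1))\,\|\beta\|. \tag{5}$$
*In particular, if $\|\mathbf X\alpha-\mathbf y\|/\sqrt n=o_P(1/s)$, as is the case for every interpolating rule, then*
$$\mathcal E(\alpha)\ge(1-o_P(1))\frac{\|\beta\|^2}{1+\Lambda}. \tag{6}$$

The proof splits the posterior mean of $A$ into a linear function of the data and a nonlinear remainder. The fitted values $\mathbf X\alpha$ determine how much signal a rule obtains from the linear part. The remainder is all that an interpolator is free to use, and its squared norm is asymptotically $\Lambda$. For $m=\infty$ the remainder vanishes, which gives a statement for all $s$.

**Proposition 3.** *If $m=\infty$, every sequence of interpolating rules satisfies $\mathcal E(\alpha)\ge(1-o_P(1))\,\mathcal E(\hat\alpha)$.*

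## 4 Optimal interpolation in factor regression

### 4.1 Divergence-free weights

Every interpolator satisfies
$$\beta-A^\top\alpha=\mathbf Z^+\mathbf E\alpha-\mathbf Z^+\boldsymbol\varepsilon.$$
Its bias is therefore caused by correlation between its weights and the training noise $\mathbf E$.

Suppose that the weight $\alpha_j$ is a function $f$ of the $j$th column of $\mathbf X$. For Gaussian noise, Stein's identity shows that the correlation disappears when $\nabla f$ has mean zero. If the loadings are Gaussian too, the same identity shows that such weights carry no signal. For any other law of the loadings, some of them do. This motivates the following estimator.

Assume that $m<\infty$ and $\xi\gg\sqrt{p/n}$, and let $x_j\in\mathbb R^n$ be the $j$th column of $\mathbf X$.

**Step 1: pilot.** Choose $p_0\le p/2$ with $p_0\min(s^2,1)/n\to\infty$. The choice $p_0=\lfloor p/2\rfloor$ is always valid, and a valid choice with $p_0=o(p)$ always exists. Let $W\in\mathbb R^{n\times K}$ contain the leading $K$ left singular vectors of $(x_1,\dots,x_{p_0})$.

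**Step 2: weights.** We build a matrix $F$ with $p$ rows and $\|F\|\le1$.

*Gaussian noise.* Fix a degree $d\ge m-1$. Let $\mathcal I=\{p_0+1,\dots,p\}$ and $g_j=W^\top x_j$. The columns of $F$ are an orthonormal basis of
$$\mathcal V=\Big\{\big(f(g_j)1_{\{j\in\mathcal I\}}\big)_{j\le p}\ :\ f\text{ is a polynomial on }\mathbb R^K,\ \deg f\le d,\ \sum_{j\in\mathcal I}\nabla f(g_j)=0\Big\}.$$

*Non-Gaussian noise.* Let $\phi(x)=(\psi(x)-x)/\sqrt{J-1}$ and $\mathcal I=\{p_0+1,\dots,p_0+q\}$, where
$$q=\min\big\{p-p_0,\ \lceil n^{5/2}(1+s)/s^2\rceil\big\}. \tag{7}$$
Let $F_0$ have $j$th row $q^{-1/2}\phi(x_j)^\top W$ for $j\in\mathcal I$, and zero rows otherwise. Set $F=F_0/\|F_0\|$. The cap in (7) is active only when the parametric error already dominates.

**Step 3: calibration and interpolation.** Put
$$\tilde c=\arg\min_c\Big\{\frac1n\|W^\top(\mathbf y-\mathbf XFc)\|^2+\|c\|^2\Big\},\qquad \tilde\alpha=F\tilde c+\mathbf X^+(\mathbf y-\mathbf XF\tilde c).$$

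All three steps take polynomial time. For Gaussian noise of unit variance and $p_0=\lfloor p/2\rfloor$, the only inputs besides the data are $K$ and $d$. In particular, the law of the loadings need not be known.

### 4.2 Risk of the optimal interpolator

**Theorem 4 (Main result).** *Suppose that $m<\infty$ and $\xi\gg\sqrt{p/n}$. Then $\mathbf X\tilde\alpha=\mathbf y$ with probability tending to one, and the following hold.*

1. *If $\xi\ll p/n$, then*
$$\sqrt{\mathcal E(\tilde\alpha)}\le(1+o_P(1))\frac{\|\beta\|}{\sqrt{1+(1-p_0/p)\Lambda}}+O_P(n^{-1/2}).$$
2. *If $\xi\gtrsim p/n$, then*
$$\mathcal E(\tilde\alpha)=O_P\Big(\frac1\xi+\frac1n+\sigma_\varepsilon^2\frac np\Big).$$

When $p_0=o(p)$ and $\Lambda=o(n)$, part 1 matches (6) including the constant. For larger $\Lambda$, the excess risk is of the parametric order $O_P(1/n)$.

**Corollary 5.** *A consistent sequence of interpolating rules exists if and only if $\xi\gg(p/n)^{1-1/m}$. When it exists, it can be taken to be $\tilde\alpha$ for $m<\infty$ and $\hat\alpha$ for $m=\infty$.*

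For example, let $p=n^3$ and $\xi=n^b$ with $0<b<3$. The GLS is consistent only for $b>2$. With Gaussian noise, $\tilde\alpha$ is consistent for $b>3/2$ if the loadings are random signs, and for $b>4/3$ if they are skewed. With non-Gaussian noise it is consistent for $b>1$. No interpolator improves on any of these exponents.

**Remark 1.** Part 2 replaces the bias term $p/(n\xi)$ of (2) by $1/\xi$. It is optimal up to the term $1/n$, for two reasons. First, minimizing (4) shows that every vector $\alpha$ has
$$\mathcal E(\alpha)\ge\beta^\top(I_K+A^\top A)^{-1}\beta=(1+o_P(1))\frac{\|\beta\|^2}{1+\xi}.$$
Second, let $\Pi$ project onto the orthogonal complement of the range of $\mathbf Z$. An interpolator satisfies $\Pi\mathbf E\alpha=\Pi\boldsymbol\varepsilon$, so that
$$\mathcal E(\alpha)\ge\frac{\|\Pi\boldsymbol\varepsilon\|^2}{\|\mathbf E\|^2}=(1-o_P(1))\,\sigma_\varepsilon^2\frac np.$$
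This last bound is the familiar price of fitting label noise [11].

**Remark 2.** Unlike the bounds of [4], our results are asymptotic, keep $K$ fixed and assume identity covariances for $Z$ and $E$. We also do not determine the optimal constant when $m=2$ and $\xi\asymp\sqrt{p/n}$.

### 4.3 Comparison to existing results

Later work refined the analysis of the GLS. Bing et al. [3] treat it together with principal component regression. For Gaussian data, the bounds of Tsigler and Bartlett [16] improve the bias term of (2) to order $s^{-2}+1/\xi$. By Proposition 1, no analysis of the GLS can go below $\xi\asymp p/n$. Theorem 4 goes below it by a power of $p/n$, and it removes the term $s^{-2}$ above it.

The closest work is that of Ranade and Sahai [14]. They identify the window $\sqrt{p/n}\ll\xi\ll p/n$ and prove that misfitting is necessary there, for a deterministic design and an unknown, orthogonally invariant spike direction. They also refer to a companion paper on Gaussian samples. The case $m=\infty$ of our results is essentially their phenomenon, and we claim no novelty for it. Our contribution is the case $m<\infty$, in both directions. Among the models of Section 2, their threshold is correct only for the doubly Gaussian one.

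Other notions of optimal interpolation have been studied. Muthukumar et al. [11] bound the risk of an ideal interpolator that knows the true parameter. Oravkin and Rebeschini [12] find the best response-linear interpolator when the population covariance is known. In our model, knowing the covariance reveals $A$ up to rotation, and the cost of not knowing $A$ is what (3) measures. Barzilai and Shamir [1] show that benign overfitting of a given minimum-norm interpolator can differ between Gaussian and non-Gaussian data. Corollary 5 concerns all interpolators at once.

Several ingredients of our argument come from elsewhere.

- Divergence-free functions are the basis of orthogonal approximate message passing [10].
- The use of non-Gaussianity to remove errors-in-variables bias is classical [15].
- Entrywise score transformations are used for spiked matrices in [13].
- Lemma 8 is a low signal-to-noise expansion in the spirit of [7].
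- Adding a minimum-norm fit of the residuals, as in Step 3, appears in [11, 12].

### 4.4 Comparison to other predictors

Theorem 2 is not restricted to interpolators. A minimizer of $\|\mathbf y-\mathbf X\alpha\|^2+\mathrm{pen}(\alpha)$, where $\mathrm{pen}\ge0$ and $\mathrm{pen}(0)=0$, has $\|\mathbf X\alpha\|\le2\|\mathbf y\|$. The same bound holds for least squares on any data-dependent subspace. Hence (6) applies to the LASSO, to ridge regression with a nonnegative penalty and to principal component regression, with arbitrary data-driven tuning. When $\xi\ll(p/n)^{1-1/m}$, none of them improves asymptotically on the null predictor.

Inequality (5) also recovers the threshold for unrestricted rules. If $s\to0$, then $\|\mathbf X\|=O_P(\sqrt p)$ and $\Lambda=O(\xi s)$. Since $\|\alpha\|^2\le\mathcal E(\alpha)$, we obtain
$$\|\beta\|^2\le O_P(1)\,(1+\xi^2n/p)\,\mathcal E(\alpha).$$
No rule is therefore consistent unless $\xi\gg\sqrt{p/n}$. By Corollary 5, interpolators reach this unrestricted threshold exactly when the feature noise is non-Gaussian.

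## References

[1] D. Barzilai and O. Shamir. Benign overfitting for general norms and distributions. arXiv:2609.33675, 2026.

[2] P. Bartlett, P. Long, G. Lugosi and A. Tsigler. Benign overfitting in linear regression. *Proc. Natl. Acad. Sci.*, 2020.

[3] X. Bing, F. Bunea, S. Strimas-Mackey and M. Wegkamp. Prediction under latent factor regression: adaptive PCR, interpolating predictors and beyond. *J. Mach. Learn. Res.*, 2021.

[4] F. Bunea, S. Strimas-Mackey and M. Wegkamp. Interpolating predictors in high-dimensional factor regression. arXiv:2002.02525, 2020.

[5] L. Dicker and D. Foster. One-shot learning and big data with $n=2$. *NeurIPS*, 2013.

[6] J. Freeman. Shrinkage to infinity: reducing test error by inflating the minimum norm interpolator in linear models. arXiv:2510.19206, 2025.

[7] D. Guo, Y. Wu, S. Shamai and S. Verdú. Estimation in Gaussian noise: properties of the minimum mean-square error. *IEEE Trans. Inform. Theory*, 2011.

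[8] T. Hastie, A. Montanari, S. Rosset and R. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. *Ann. Statist.*, 2022.

[9] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[10] J. Ma and L. Ping. Orthogonal AMP. *IEEE Access*, 2017.

[11] V. Muthukumar, K. Vodrahalli, V. Subramanian and A. Sahai. Harmless interpolation of noisy data in regression. *IEEE J. Sel. Areas Inf. Theory*, 2020.

[12] E. Oravkin and P. Rebeschini. On optimal interpolation in linear regression. *NeurIPS*, 2021.

[13] A. Perry, A. Wein, A. Bandeira and A. Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.*, 2018.

[14] G. Ranade and A. Sahai. The fourth quadrant: a stylized view of benign misfitting. arXiv:2608.01032, 2026.

[15] O. Reiersøl. Identifiability of a linear relation between variables which are subject to error. *Econometrica*, 1950.

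[16] A. Tsigler and P. Bartlett. Benign overfitting in ridge regression. *J. Mach. Learn. Res.*, 2023.

[17] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[18] Y. Yu, T. Wang and R. Samworth. A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika*, 2015.

[19] P. Zhao. De-floored principal component regression: when rank selection alone is insufficient for prediction. arXiv:2607.16638, 2026.

## Appendix A. Proofs for the main text

### A.1 Preliminaries and proofs for Section 2

We use three published results.

- **Sample covariance** [17, Theorem 4.6.1]. If $w_1,\dots,w_r\in\mathbb R^n$ are independent, centered and isotropic, with bounded sub-Gaussian constants, and $r\ge n$, then $\|r^{-1}\sum_jw_jw_j^\top-I_n\|\le C\sqrt{n/r}$ with probability at least $1-2e^{-n}$.
- **Davis–Kahan** [18]. Let $S,\hat S$ be symmetric, with $\delta=\lambda_K(S)-\lambda_{K+1}(S)>0$. The projections onto their leading $K$ eigenvectors differ in norm by at most $C\sqrt K\|\hat S-S\|/\delta$.
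- **Hypercontractivity** [9, Chapter 5]. Under the standard normal law, $\|\mathrm{He}_r\|_{L^4}\le3^{r/2}\sqrt{r!}$.

With probability tending to one,
$$\|\mathbf Z^\top\mathbf Z/n-I_K\|\le n^{-1/4},\qquad\max_i\|Z_i\|^2\le C\log n,\qquad\sum_i\|Z_i\|^4\le Cn. \tag{8}$$
We condition throughout on a matrix $\mathbf Z$ satisfying (8). All bounds are uniform over such matrices.

Write the $j$th row of $A$ as $\tau U_j^\top$ and the $j$th column of $\mathbf E$ as $e_j$. The columns $x_j=\tau\mathbf ZU_j+e_j$ are then i.i.d., with covariance $S=I_n+\tau^2\mathbf Z\mathbf Z^\top$. We write $(U,e,x)$ for a generic copy of $(U_j,e_j,x_j)$. Second-moment bounds give $\|\mathbf EA\|=O_P(\sqrt{n\xi})$ and $\|\mathbf y\|=O_P(\sqrt n)$.

Let $U'\sim N(0,I_K)$ and define $D[f]=\mathbb Ef(U)-\mathbb Ef(U')$. Suppose that $3\le m<\infty$. The moments of $\pi$ of order below $m$ are Gaussian, and its $m$th moment exceeds the Gaussian one by $\kappa_m$. By independence of the coordinates, every polynomial $f(u)$ of degree at most $m$ satisfies
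$$D[f]=\kappa_m\sum_{k=1}^K\big(\text{coefficient of }u_k^m\text{ in }f\big). \tag{9}$$

**Lemma 6.**

*(a) $S^{-1/2}\mathbf X\mathbf X^\top S^{-1/2}/p=I_n+o_P(1)$ in operator norm. Hence $\mathbf X$ has rank $n$ with probability tending to one, $\|\mathbf X^+\|=O_P(p^{-1/2})$, and $\|\mathbf X\|^2=O_P(p(1+s))$.*

*(b) $\|A^\top\mathbf X^+\|=O_P(n^{-1/2})$ and $\|A^\top\mathbf X^+\boldsymbol\varepsilon\|=O_P(\sigma_\varepsilon n^{-1/2})$. If $\xi\ge1$, then also $\|A^\top\mathbf X^+\|=O_P(s\,n^{-1/2})$.*

*(c) For $W$ as in Step 1, the matrix $B=W^\top\mathbf Z/\sqrt n$ satisfies $B^\top B=I_K+o_P(1)$.*

*Proof.* For a unit vector $v$, the variable $v^\top S^{-1/2}x$ is a linear combination of the independent entries of $U$ and $e$, with squared coefficients summing to one. So $S^{-1/2}x$ is isotropic with bounded sub-Gaussian constant, and (a) follows.

For (b), $\mathbf X\mathbf X^+=I_n$ gives $A^\top\mathbf X^+=\mathbf Z^+(I_n-\mathbf E\mathbf X^+)$. Since $\|\mathbf E\|=O_P(\sqrt p)$, this has norm $O_P(n^{-1/2})$. The matrix has $K$ rows and is independent of $\boldsymbol\varepsilon$, which gives the second claim. If $\xi\ge1$, then
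$$\|\mathbf XA\|\le\|\mathbf Z\|\|A^\top A\|+\|\mathbf EA\|=O_P(\sqrt n\,\xi).$$
The third claim follows from $\|A^\top\mathbf X^+\|\le\|\mathbf XA\|\|\mathbf X^+\|^2$.

For (c), the argument for (a), applied to the pilot columns, gives
$$\Big\|\frac1{p_0}\sum_{j\le p_0}x_jx_j^\top-S\Big\|=O_P\big((1+s)\sqrt{n/p_0}\big)=o_P(s).$$
The leading $K$ eigenvectors of $S$ span the range of $\mathbf Z$, and the eigenvalue gap is $s(1+o(1))$. By Davis–Kahan, $\|WW^\top-\mathbf Z\mathbf Z^+\|=o_P(1)$, which proves (c). ∎

**Proof of Proposition 1.** By Lemma 6, $\|\hat\alpha\|=O_P(\sqrt{n/p})$ and $A^\top\mathbf X^+\boldsymbol\varepsilon=o_P(1)$. Moreover,
$$A^\top\mathbf X^+\mathbf Z\beta=\big\{\tau^2\mathbf Z(I_K+o_P(1))+\mathbf EA/p\big\}^\top S^{-1/2}(I_n+o_P(1))S^{-1/2}\mathbf Z\beta.$$
We have $\|S^{-1/2}\mathbf Z\|^2=O(n/(1+s))$. The term with $\mathbf EA$ is therefore $O_P(\sqrt{n/p})$, and the rest equals
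$$\tau^2\mathbf Z^\top S^{-1}\mathbf Z\beta+o_P(1)=\frac{s}{1+s}\beta+o_P(1).$$
The result follows from (4). ∎

### A.2 Proofs for Section 3

Let $\mathcal G$ be the $\sigma$-field generated by $\mathbf X$, $\mathbf Z$, $\boldsymbol\varepsilon$ and the auxiliary randomness. Put $M=\mathbb E[A\mid\mathcal G]$. Given $\mathcal G$, the rows of $A$ are independent. The $j$th row of $M$ is $\tau\bar U(x_j)^\top$, where $\bar U(x)=\mathbb E[U\mid x]$.

**Lemma 7.** *Every sequence of rules satisfies $\|(A-M)^\top\alpha\|=o_P(1)\|\alpha\|$.*

*Proof.* By conditional independence of the rows,
$$\mathbb E\big[\|(A-M)^\top\alpha\|^2\mid\mathcal G\big]\le\|\alpha\|^2\,\tau^2\,\mathbb E\big[\max_j\|U_j\|^2\mid\mathcal G\big].$$
The factor multiplying $\|\alpha\|^2$ has expectation $O(\tau^2\log p)=o(1)$. Apply Markov's inequality. ∎

**Lemma 8.** *If $s\to0$, there is a $K\times n$ matrix $H$, depending only on $\mathbf Z$ and $\tau$, such that $\Delta=M-\mathbf X^\top H^\top$ satisfies*
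$$\|H\|\le(1+o(1))\frac{s}{\sqrt n},\qquad\|\Delta\|^2\le(1+o_P(1))\Lambda.$$
*If $m=\infty$, then $\Delta=0$ for every $s$.*

*Proof.* For Gaussian noise take $H=(\mathbf Z^\top\mathbf Z+\tau^{-2}I_K)^{-1}\mathbf Z^\top$. Otherwise take $H=\tau^2\mathbf Z^\top$. In both cases $\|H\|\le\tau^2\|\mathbf Z\|$, which gives the first bound. For $m=\infty$, the Gaussian conditional mean formula gives $\tau\bar U(x)=Hx$, so $\Delta=0$. Assume from now on that $m<\infty$, and put $\eta=s^{(m-1)/2}$.

**Reduction.** Let $P_0=\nu^{\otimes n}$, let $P$ be the law of $x$, and let $L=dP/dP_0$. Write $\|\cdot\|_r$ for the norm of $L^r(P_0)$, and define
$$\Psi(x)=L(x)\{\bar U(x)-\tau^{-1}Hx\}.$$
In each case we will find a function $T:\mathbb R^n\to\mathbb R^K$ such that, for large $n$,
$$\begin{gathered}L\ge\tfrac12,\qquad\|L-1\|_4=o(1),\qquad\|\Psi-T\|_2=o(\eta),\\ \|T\|_8=O(\eta),\qquad\mathbb E_{P_0}TT^\top=\eta^2(c_*I_K+o(1)).\end{gathered} \tag{10}$$

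These properties imply the lemma. Indeed,
$$\mathbb E_P\|\Psi/L-T\|^2=\mathbb E_{P_0}\frac{\|\Psi-TL\|^2}{L}\le2\big(\|\Psi-T\|_2+\|T\|_4\|L-1\|_4\big)^2=o(\eta^2).$$
By Cauchy–Schwarz, we also have $\mathbb E_PTT^\top=\eta^2(c_*I_K+o(1))$ and $\mathbb E_P\|T\|^4=O(\eta^4)$. Chebyshev's and Markov's inequalities then give
$$\frac1p\sum_jT(x_j)T(x_j)^\top=\eta^2(c_*I_K+o_P(1)),\qquad\frac1p\sum_j\|(\Psi/L-T)(x_j)\|^2=o_P(\eta^2).$$
The rows of $\Delta$ are $\tau(\Psi/L)(x_j)^\top$. Therefore $\|\Delta\|^2=p\tau^2\eta^2(c_*+o_P(1))=(1+o_P(1))\Lambda$.

In verifying (10), we use Minkowski's inequality to take expectations over $U$ outside the norm. We also use that $\mathbb E[\|U\|^ke^{Cs\|U\|^2}]=O(1)$ for fixed $k$, because $s\to0$ and $U$ is sub-Gaussian. The same holds for $U'$.

**Gaussian noise.** Put $\Gamma=\tau(\mathbf Z^\top\mathbf Z)^{1/2}=\sqrt s\,(I_K+o(1))$ and $g=(\mathbf Z^\top\mathbf Z)^{-1/2}\mathbf Z^\top x$. Under $P_0$, the vector $g$ is standard normal. Given $U=u$, the likelihood ratio of $x$ with respect to $P_0$ is $\ell_{\Gamma u}$, where
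$$\ell_\theta=e^{\theta^\top g-\|\theta\|^2/2}=\sum_{r\ge0}h_r(\theta),\qquad h_r(\theta)=\frac{\|\theta\|^r}{r!}\,\mathrm{He}_r\Big(\frac{\theta^\top g}{\|\theta\|}\Big).$$
Each $h_r$ is a homogeneous polynomial of degree $r$ in $\theta$. By hypercontractivity and Cauchy–Schwarz,
$$\Big\|\ell_\theta-\sum_{r<k}h_r(\theta)\Big\|_4\le\sum_{r\ge k}\frac{(\sqrt3\|\theta\|)^r}{\sqrt{r!}}\le C_k\|\theta\|^ke^{3\|\theta\|^2}. \tag{11}$$
We have $L=\mathbb E_U\ell_{\Gamma U}$. Jensen's inequality gives $L\ge e^{-\|\Gamma\|_F^2/2}$, and (11) with $k=1$ gives $\|L-1\|_4=O(\sqrt s)$.

Next, $\tau^{-1}Hx=\Gamma(I_K+\Gamma^2)^{-1}g$, which has $L^4(P_0)$ norm $O(\sqrt s)$. The function
$$\Psi=\mathbb E_U\big[(U-\tau^{-1}Hx)\,\ell_{\Gamma U}\big]$$
would vanish identically if $U$ were replaced by $U'$. Hence
$$\Psi=D[u\,\ell_{\Gamma u}]-\tau^{-1}Hx\;D[\ell_{\Gamma u}].$$
Apply (11) with $k=m$ to both terms, and evaluate $D$ on the polynomial parts by (9). This gives $\|D[\ell_{\Gamma u}]\|_4=O(s^{m/2})$ and $\|D[u\,\ell_{\Gamma u}]-T\|_4=O(s^{m/2})$, where
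$$T_k=\kappa_m\,h_{m-1}(\gamma_k)$$
and $\gamma_k$ is the $k$th column of $\Gamma$. Thus $\|\Psi-T\|_2=O(s^{m/2})=o(\eta)$. Finally, $\|T\|_8=O(\eta)$, and
$$\mathbb E_{P_0}T_kT_l=\frac{\kappa_m^2}{(m-1)!}(\gamma_k^\top\gamma_l)^{m-1}=\eta^2(c_*\delta_{kl}+o(1)).$$
This proves (10).

**Non-Gaussian noise.** Now put $\Gamma=\tau\mathbf Z$, so that $\tau^{-1}H=\Gamma^\top$ and $\Gamma^\top\Gamma=s(I_K+o(1))$. The likelihood ratio for a shift $\theta\in\mathbb R^n$ satisfies
$$\log\ell_\theta=\sum_{i=1}^n\{V(x_i)-V(x_i-\theta_i)\}=\theta^\top\psi(x)+\rho,\qquad|\rho|\le C\|\theta\|^2.$$
Here $x_i$ denotes the $i$th coordinate of $x$. Under $P_0$, the variables $\psi(x_i)$ are i.i.d., centered and sub-Gaussian, because $\psi$ is Lipschitz. Using $|e^a-1-a|\le a^2e^{|a|}$, we obtain
$$\|\ell_\theta-1-\theta^\top\psi(x)\|_4\le C\|\theta\|^2e^{C\|\theta\|^2}.$$
Take $\theta=\Gamma U$ and average over $U$, which has mean zero and identity covariance. This yields
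$$\|L-1\|_4=O(s),\qquad\big\|\mathbb E_U[U\ell_{\Gamma U}]-\Gamma^\top\psi(x)\big\|_4=O(s).$$
Jensen's inequality gives $L\ge e^{-Cs}$.

Let $T=\Gamma^\top(\psi(x)-x)$. Since $\Psi=\mathbb E_U[U\ell_{\Gamma U}]-L\,\Gamma^\top x$ and $\|\Gamma^\top x\|_4=O(\sqrt s)$, we find $\|\Psi-T\|_2=O(s)=o(\eta)$. Also $\|T\|_8=O(\sqrt s)$ and $\mathbb E_{P_0}TT^\top=(J-1)\Gamma^\top\Gamma$. This proves (10). ∎

**Proof of Theorem 2.** Decompose
$$\beta=(\beta-A^\top\alpha)+(A-M)^\top\alpha+\Delta^\top\alpha+H\mathbf X\alpha.$$
By Lemmas 7 and 8,
$$\|\beta\|\le\|\beta-A^\top\alpha\|+\big\{(1+o_P(1))\sqrt\Lambda+o_P(1)\big\}\|\alpha\|+(1+o(1))\,s\frac{\|\mathbf X\alpha\|}{\sqrt n}.$$
By Cauchy–Schwarz and (4), the first two terms sum to at most $(1+o_P(1))\sqrt{(1+\Lambda)\mathcal E(\alpha)}$. This proves (5). Since $\|\mathbf y\|=O_P(\sqrt n)$ and $s\to0$, the second term of (5) is $o_P(1)$ under the hypothesis of (6). ∎

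**Proof of Proposition 3.** When $m=\infty$, Lemma 8 gives $M^\top\alpha=H\mathbf X\alpha=H\mathbf y$ for every interpolator. By Lemma 7, every interpolating rule therefore satisfies
$$\mathcal E(\alpha)=(1+o_P(1))\big(\|H\mathbf y-\beta\|^2+\|\alpha\|^2\big).$$
This applies to $\hat\alpha$ as well, and $\hat\alpha$ minimizes $\|\alpha\|$ among interpolators. ∎

### A.3 Proofs for Section 4

Throughout this section, $m<\infty$ and $\xi\gg\sqrt{p/n}$. Let $\lambda=\lambda_K(A^\top FF^\top A)$. We first show that Step 3 succeeds whenever
$$\|W^\top\mathbf EF\|=o_P(\sqrt n),\qquad\|\mathbf EF\|=O_P(\sqrt n). \tag{12}$$
We then verify (12) and bound $\lambda$ for the two choices of $F$.

**Lemma 9.** *If $\|F\|\le1$ and (12) holds, then*
$$\sqrt{\mathcal E(\tilde\alpha)}\le\big\{1+o_P(1)+O_P(\min(s,1))\big\}\frac{\|\beta\|}{\sqrt{1+\lambda}}+O_P\Big(\frac{\sigma_\varepsilon}{\sqrt n}+\sigma_\varepsilon\sqrt{\frac np}\Big).$$

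*Proof.* Define $Q(c)\ge0$ by $Q(c)^2=\|\beta-A^\top Fc\|^2+\|c\|^2$. Then $\mathcal E(Fc)\le Q(c)^2$, and
$$\min_cQ(c)^2=\beta^\top(I_K+A^\top FF^\top A)^{-1}\beta\le\frac{\|\beta\|^2}{1+\lambda}.$$
Let $\hat Q(c)^2$ be the criterion in Step 3. We have
$$\frac{W^\top(\mathbf y-\mathbf XFc)}{\sqrt n}=B(\beta-A^\top Fc)-\frac{W^\top\mathbf EF}{\sqrt n}\,c+\frac{W^\top\boldsymbol\varepsilon}{\sqrt n}.$$
Since $W$ is independent of $\boldsymbol\varepsilon$, we have $\mathbb E\|W^\top\boldsymbol\varepsilon\|^2=K\sigma_\varepsilon^2$. Lemma 6(c) and (12) now give, uniformly in $c$,
$$|\hat Q(c)-Q(c)|\le o_P(1)\,Q(c)+O_P(\sigma_\varepsilon/\sqrt n).$$
Consequently,
$$Q(\tilde c)\le(1+o_P(1))\frac{\|\beta\|}{\sqrt{1+\lambda}}+O_P(\sigma_\varepsilon/\sqrt n).$$

The residual is $\mathbf y-\mathbf XF\tilde c=\boldsymbol\varepsilon+r$, where $r=\mathbf Z(\beta-A^\top F\tilde c)-\mathbf EF\tilde c$. By (12), $\|r\|=O_P(\sqrt n)\,Q(\tilde c)$. By (4) and the triangle inequality,
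$$\sqrt{\mathcal E(\tilde\alpha)}\le Q(\tilde c)+\big(\|A^\top\mathbf X^+\|+\|\mathbf X^+\|\big)\|r\|+\|A^\top\mathbf X^+\boldsymbol\varepsilon\|+\|\mathbf X^+\boldsymbol\varepsilon\|.$$
Lemma 6(a) and (b) complete the proof, since $\xi\to\infty$. ∎

In the next two proofs we also condition on the pilot columns. By Lemma 6(c), we may treat $W$ as deterministic with $B^\top B=I_K+o(1)$. We write $q=|\mathcal I|$, $\Gamma=\tau W^\top\mathbf Z=\sqrt s\,B$, and $\mathbb P_q$ for the average over $j\in\mathcal I$.

**Lemma 10 (Gaussian noise).** *Condition (12) holds. If $s\to0$, then*
$$\sqrt\lambda\ge(1-o_P(1))\sqrt{(1-p_0/p)\Lambda}-o_P(1).$$
*If $s\gtrsim1$, then $1/\lambda=O_P(1/\xi)$.*

*Proof.* We have $g_j=\Gamma U_j+N_j$ with $N_j=W^\top e_j$. The pairs $(U_j,N_j)$ are i.i.d. from the fixed law $\pi^{\otimes K}\otimes N(0,I_K)$. In this proof, $\|\cdot\|_2$ is the $L^2$ norm for that law.

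Polynomials of degree at most $d$ in $(U,N)$ form a fixed finite-dimensional subspace $\mathcal P$ of $L^2$. Chebyshev's inequality, applied to products of the elements of an orthonormal basis, gives
$$|(\mathbb P_q-\mathbb E)[hh']|\le O_P(q^{-1/2})\,\|h\|_2\|h'\|_2\qquad\text{simultaneously for all }h,h'\in\mathcal P. \tag{13}$$
If a polynomial vanishes almost surely, so does its gradient in $N$. This gradient is thus a well-defined linear map on $\mathcal P$, and hence a bounded one. In particular, $\|\nabla f(g)\|_2\le C\|f(g)\|_2$ for every $f$ of degree at most $d$, with $C$ independent of $\Gamma$.

**Verification of (12).** Let $\alpha\in\mathcal V$ be generated by $f$. By (13), $\|\alpha\|^2=q\|f(g)\|_2^2(1+o_P(1))$. Stein's identity gives $\mathbb E[Nf(g)]=\mathbb E\nabla f(g)$, and the definition of $\mathcal V$ gives $\mathbb P_q\nabla f(g)=0$. Therefore
$$W^\top\mathbf E\alpha=q\,\mathbb P_q[Nf(g)]=q\,(\mathbb P_q-\mathbb E)\big[Nf(g)-\nabla f(g)\big].$$
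By (13), this has norm $O_P(1)\|\alpha\|$, uniformly over $\mathcal V$. Hence $\|W^\top\mathbf EF\|=O_P(1)$.

The vectors $(I_n-WW^\top)e_j$, $j\in\mathcal I$, are independent of $(g_j)_{j\in\mathcal I}$, and so of $F$. Since $F$ has at most $\binom{K+d}{K}$ columns, $\mathbb E\|(I_n-WW^\top)\mathbf EF\|_F^2=O(n)$. This proves (12).

**Lower bound on $\lambda$.** Let $t=\Gamma^{-1}g=U+\Gamma^{-1}N$, and let
$$\omega_k^2=\mathrm{Var}(t_k)=(1+o(1))\frac{1+s}{s}.$$
For a unit vector $v\in\mathbb R^K$, define
$$f_v(g)=\sum_{k=1}^Kv_k\,\mathrm{He}_{m-1}(t_k/\omega_k).$$
If $U$ were Gaussian, both $\mathbb E\,\mathrm{He}_{m-2}(t_k/\omega_k)$ and $\mathbb E[U_l\,\mathrm{He}_{m-1}(t_k/\omega_k)]$ would vanish, because $m\ge3$. Here $U_l$ is the $l$th coordinate of $U$. Applying (9) conditionally on $N$ gives
$$\mathbb E\,\mathrm{He}_{m-2}(t_k/\omega_k)=0,\qquad\mathbb E\big[U_l\,\mathrm{He}_{m-1}(t_k/\omega_k)\big]=\delta_{kl}\,\kappa_m\,\omega_k^{-(m-1)}.$$
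Since $\mathrm{He}_{m-1}'=(m-1)\mathrm{He}_{m-2}$, it follows that
$$\mathbb E\nabla f_v(g)=0,\qquad\mathbb E[v^\top U\,f_v(g)]=(1+o(1))\,\kappa_m\Big(\frac s{1+s}\Big)^{(m-1)/2}.$$
All estimates here and below are uniform in $v$.

The variables $t_k/\omega_k$ have bounded moments of every order. Hence $\|f_v\|_2=O(1)$ and
$$\|\nabla f_v\|_2=O\big(\|\Gamma^{-1}\|/\min_k\omega_k\big)=O\big((1+s)^{-1/2}\big).$$
If $s\to0$, the joint moments of $(t_k/\omega_k)_{k\le K}$ converge to those of $N(0,I_K)$, so that $\|f_v\|_2^2\to(m-1)!$.

To enforce the empirical constraint, put $\tilde f_v(g)=f_v(g)-g^\top\mathbb P_q\nabla f_v$. By (13), $\|\mathbb P_q\nabla f_v\|=O_P(q^{-1/2}(1+s)^{-1/2})$. Since $\mathbb E\|g\|^2=O(1+s)$, we get $\|\tilde f_v-f_v\|_2=O_P(q^{-1/2})$.

The polynomial $\tilde f_v$ generates a vector $\alpha_v\in\mathcal V$. By (13),
$$\|\alpha_v\|\le\sqrt q\,\big(\|f_v\|_2+o_P(1)\big),$$
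$$v^\top A^\top\alpha_v=\tau q\Big\{(1+o(1))\,\kappa_m\Big(\frac s{1+s}\Big)^{(m-1)/2}+O_P(q^{-1/2})\Big\}.$$
Because $\alpha_v$ lies in the range of $F$, we have $\|F^\top Av\|\,\|\alpha_v\|\ge|v^\top A^\top\alpha_v|$. Take the infimum over $v$. For $s\to0$, this yields
$$\sqrt\lambda\ge(1-o_P(1))\sqrt{q\tau^2c_*s^{m-1}}-O_P(\tau).$$
For $s\gtrsim1$, it yields $\sqrt\lambda\ge c\sqrt{q\tau^2}-O_P(\tau)$ with probability tending to one, for some $c>0$. Since $q\tau^2=(1-p_0/p)\xi$ and $\tau\to0$, both claims follow. ∎

**Lemma 11 (Non-Gaussian noise).** *Condition (12) holds, and*
$$\sqrt\lambda\ge(1-o_P(1))\sqrt{\lambda_0}-o_P(1),\qquad\lambda_0=\frac qn\cdot\frac{c_*s^2}{1+c_*s}.$$

*Proof.* The derivatives $\phi'$ and $\phi''$ are bounded. For a scalar variable $e_0\sim\nu$,
$$\mathbb E\phi(e_0)=\mathbb E[e_0\phi(e_0)]=0,\qquad\mathbb E\phi^2(e_0)=1,\qquad\mathbb E\phi'(e_0)=\sqrt{c_*}.$$
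Since $s=o(n)$, we have $q\to\infty$.

Write a generic column as $x=e+\zeta$ with $\zeta=\tau\mathbf ZU$, and let $i$ index its coordinates. Taylor's formula gives
$$\phi(x_i)=\phi(e_i)+\zeta_i\phi'(e_i)+\rho_i,\qquad|\rho_i|\le C\zeta_i^2.$$
Hence $f:=W^\top\phi(x)$ can be written as
$$f=W^\top\phi(e)+\sqrt{c_*}\,\Gamma U+r,\qquad r=W^\top\big(\zeta_i\{\phi'(e_i)-\sqrt{c_*}\}+\rho_i\big)_{i\le n}.$$
Given $U$, the terms $\zeta_i\{\phi'(e_i)-\sqrt{c_*}\}$ are independent and centered. Using $\|W\|_F^2=K$, $\|W\|=1$ and (8), we find
$$\mathbb E\|r\|^2\le C\tau^2\max_i\|Z_i\|^2+C\tau^4\sum_i\|Z_i\|^4=O\Big(\frac{s\log n}{n}+s\tau^2\Big)=o(s).$$

The vector $W^\top\phi(e)$ is centered and independent of $U$, with identity covariance and bounded fourth moments. Apply Chebyshev's inequality to the first two terms of $f$, and Markov's inequality to $\mathbb P_q\|r\|^2$. This gives
$$F_0^\top F_0=(1+c_*s)(I_K+o_P(1)),\qquad F_0^\top A=\tau\sqrt q\,\big\{\sqrt{c_*s}\,(B+o_P(1))+O_P(q^{-1/2})\big\}.$$
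Dividing the second expression by $\|F_0\|$ proves the bound on $\lambda$, since $\tau^2=s/n\to0$.

It remains to verify (12). We have $\mathbf EF_0=\sqrt q\,\mathbb P_q[ef^\top]$. The matrix $\mathbb E[e\,\phi(x)^\top]$ is diagonal, because $e_i$ is centered and independent of the other coordinates of $x$. Its $i$th diagonal entry is
$$\mathbb E[e_i\phi(e_i)]+\mathbb E[\zeta_i]\,\mathbb E[e_i\phi'(e_i)]+\mathbb E[e_i\rho_i]=O(\tau^2\|Z_i\|^2).$$
By (7) and (8),
$$\|\mathbb E[\mathbf EF_0]\|=O\Big(\sqrt q\,\frac{s\log n}{n}\Big)=O\big(\sqrt{1+s}\;n^{1/4}\log n\big).$$

Since $\phi$ is Lipschitz, $\|f\|\le\|W^\top\phi(e)\|+C\|\zeta\|$, and so $\mathbb E\|f\|^4=O((1+s)^2)$. By Cauchy–Schwarz,
$$\mathbb E\big\|\mathbf EF_0-\mathbb E[\mathbf EF_0]\big\|_F^2\le\mathbb E\big[\|e\|^2\|f\|^2\big]=O(n(1+s)).$$
In the same way,
$$\mathbb E\big\|W^\top(\mathbf EF_0-\mathbb E[\mathbf EF_0])\big\|_F^2\le\mathbb E\big[\|W^\top e\|^2\|f\|^2\big]=O(1+s).$$
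Dividing by $\|F_0\|=(1+o_P(1))\sqrt{1+c_*s}$ gives (12). ∎

**Proof of Theorem 4.** By Lemma 6(a), $\mathbf X\mathbf X^+=I_n$ with probability tending to one, and on this event $\mathbf X\tilde\alpha=\mathbf y$. Lemmas 10 and 11 show that Lemma 9 applies.

If the noise is non-Gaussian and $q<p-p_0$, then $\lambda_0\asymp n^{3/2}$. The first term in Lemma 9 is then $O_P(n^{-3/4})$, which is absorbed by the parametric term in both parts of the theorem. If instead $q=p-p_0$, then $\lambda_0=(1-p_0/p)\Lambda/(1+c_*s)$.

Outside the capped case, both constructions therefore give
$$1+\lambda\ge(1-o_P(1))\{1+(1-p_0/p)\Lambda\}\quad\text{if }s\to0,\qquad 1/\lambda=O_P(1/\xi)\quad\text{if }s\gtrsim1.$$
Part 2 now follows from Lemma 9. For part 1, note that
$$(1+\Lambda)\frac np=\frac np+c_*s^m\to0.$$
The term $\sigma_\varepsilon\sqrt{n/p}$ in Lemma 9 is thus $o((1+\Lambda)^{-1/2})$, and part 1 follows. ∎

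**Proof of Corollary 5.** For $m=\infty$, combine Propositions 1 and 3. For $m<\infty$, the stated condition is equivalent to $\Lambda\to\infty$.

Suppose that $\Lambda$ is bounded along a subsequence. Along it, $s^m=\Lambda n/(c_*p)\to0$. By (6), no sequence of interpolating rules is consistent.

Conversely, suppose that $\Lambda\to\infty$. Then $\xi\gg\sqrt{p/n}$, because $m\ge2$. Every subsequence has a further subsequence along which either $s\to0$ or $s\gtrsim1$. In both cases, Theorem 4 gives $\mathcal E(\tilde\alpha)\to0$ in probability. ∎
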